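# Tight VC Dimension Bounds for Feature Set Partitioning with Oblivious Decision Trees

Claude

*Autonomous unpublished manuscript*

**Keywords**

VC Dimension, Oblivious Decision Trees, Feature Set Partitioning, Naïve Bayes Combination

**Abstract**

Rokach and Maimon bounded the Vapnik-Chervonenkis (VC) dimension of $\omega$ oblivious decision trees that use disjoint subsets of $n$ binary features and are combined by naïve Bayes. The ratio between their upper and lower bounds is unbounded. This paper determines the dimension up to absolute constant factors for all values of the parameters. If the trees have $l_1,\dots,l_\omega$ layers, $\Lambda$ layers in total and $F$ terminal nodes in total, the dimension is $\Theta(F+E)$, where

$$E=\Lambda\log_2 n-\omega\log_2\omega-\sum_{i=1}^{\omega}l_i\log_2\max\{1,\,l_i^2/\Lambda\}.$$

Moreover, the dimension is $(1+o(1))E$ whenever it is superlinear in $F$. Both the upper and the lower bound come with explicit error terms.

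## 1. Introduction and Motivation

In feature set partitioning, several classifiers are trained on disjoint groups of features and their predictions are merged. Rokach [1] searches for good groups with a genetic algorithm. Each group is modeled by an oblivious decision tree (ODT), and each candidate ensemble is scored through a bound on its VC dimension. The bound therefore decides how much a candidate is charged for an additional tree, layer or leaf.

Theorem 1 of Ref. [1] leaves much of this charge undetermined. As an example, let the trees be of equal depth, use all $n$ features between them, and have $O(n)$ terminal nodes in total. With two trees, with $\log n$ trees, or with $\sqrt n$ trees, that theorem gives the same answer: the dimension is $\Omega(n)$ and $O(n\log n)$. We show that the three dimensions are, respectively,

$$\Theta(n),\qquad (2+o(1))\,n\log\log n,\qquad (1+o(1))\,n\log n.$$

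Logarithms are to base 2 throughout.

The aim of this work is to obtain such an answer for every choice of the parameters, including trees of very different depths. The main difficulty is the order of the layers. It accounts for about $l\log l$ bits in the description of a tree with $l$ layers, but only part of this information can be turned into shattered instances. We show that the usable part is about $l\log\min\{l,\Lambda/l\}$ bits, so it depends on the size of the whole ensemble.

Section 2 reviews earlier bounds. Section 3 defines the hypothesis class, and Section 4 states the new results. Section 5 compares them with Ref. [1], and Section 6 concludes. All proofs are given in the appendix.

## 2. Related Works

We first describe the existing bounds for ODTs, then the results on neighboring classes that bear on our proofs, and finally the contribution of this paper.

### 2.1 Oblivious decision trees

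VC bounds for ODTs were developed by Maimon and Rokach [2, 3]. In the notation of Section 3, Theorem 1 of Ref. [1] states that the dimension $d$ satisfies

$$F-\omega+1\le d\le\begin{cases}F+\log U&\omega=1\\ 2(F+1)\log(2e)+2\log U&\omega>1,\end{cases}\tag{1}$$

where

$$U=\frac{n!}{\omega!\,(n-\Lambda)!}\prod_{i=1}^{\omega}\binom{2t_i-4}{t_i-2}.$$

The upper bound counts every order of the layers separately. The lower bound uses one fixed structure and does not depend on $n$. We know of no later improvement of (1) for this class.

### 2.2 General decision trees

For one decision tree with $N$ nodes on $n$ binary features, Mansour [4] stated the bounds $\Omega(N)$ and $O(N\log n)$. Yıldız [5] proved recursive lower bounds. These let different subtrees choose their features independently, which an ODT cannot do. Leboeuf, LeBlanc and Marchand [6] treat a tree as a device that partitions a sample. They obtain recursive upper bounds for several feature types, and the bound $O(t\log(tn))$ for $t$ leaves and $n$ real features. We also count partitions of a sample, by a different method that exploits obliviousness.

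### 2.3 Decision lists and combined classifiers

Littlestone [7] showed that disjunctions of $k$ out of $n$ variables shatter $k\lfloor\log(n/k)\rfloor$ instances. The first of our three families of shattered instances adapts his construction.

Boolean decision lists are linear threshold functions, so their dimension is $O(n)$ despite their $n!$ orders (see Ref. [8]). A related fact is that an acyclic orientation of a hypergraph is determined by its degree vector, which is a vertex of the hypergraphic polytope [9]. This fact suggested the encoding in Lemma 3. The greedy rule used there resembles Rivest's algorithm for decision lists [10].

It is also known that combining $k$ classifiers can multiply the dimension by order $k\log k$, rather than $k$ [11]. The layer-order term in our formula is an effect of this kind.

### 2.4 Originality and contribution

This paper contributes:

- The order of the VC dimension for all $n$, $\omega$, layer counts and terminal node counts.
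- Its exact leading term whenever it is superlinear in the number of terminal nodes.
- A bound on the number of partitions that ODTs induce on a sample, taken over all shapes and layer orders.
- A shattered set that uses feature selection, feature partitioning and layer order simultaneously.

## 3. Problem Formulation

The instance space is $\{0,1\}^n$ and the target is binary. We write $[k]=\{1,\dots,k\}$ and $\log^+z=\max\{0,\log z\}$.

**Definition 1: Oblivious Decision Tree**

*An ODT with $l\ge1$ layers and $t$ terminal nodes consists of a sequence of $l$ distinct features and a rooted tree of depth $l$ with $t$ leaves. Each inner node at depth $j-1$ tests the $j$-th feature and has one child for each of its two values.*

As in Ref. [1], terminal nodes may lie at different depths. Such a tree exists exactly when $l+1\le t\le2^l$.

Fix $\vec L=(l_1,\dots,l_\omega)$ and $\vec T=(t_1,\dots,t_\omega)$ with $l_i+1\le t_i\le 2^{l_i}$, and put

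$$\Lambda=\sum_i l_i\le n,\qquad F=\sum_i t_i\ge\Lambda+\omega.$$

**Definition 2: The Hypothesis Class**

*Take $\omega$ ODTs on pairwise disjoint feature sets, where tree $i$ has $l_i$ layers and $t_i$ terminal nodes. Let $v_i(x)$ be the terminal node that $x$ reaches in tree $i$. The naïve Bayes combination predicts the class $c\in\{0,1\}$ that maximizes*

$$\frac{\prod_{i=1}^{\omega}\hat P_i(c\mid v_i(x))}{\hat P(c)^{\omega-1}},$$

*with ties resolved in favor of a fixed class. The class $H(n,\vec L,\vec T)$ consists of all these classifiers. The features, their order, the shapes and the probabilities in $(0,1)$ are free.*

The problem is to find the VC dimension $d$ of $H(n,\vec L,\vec T)$. We use the usual log-odds representation, which also underlies the proof of (1).

**Lemma 1: Additive Form**

*The members of $H(n,\vec L,\vec T)$ are exactly the classifiers that predict 1 when $\sum_i w_i(v_i(x))>0$, where the trees are as in Definition 2 and the $w_i$ are arbitrary real weights on the terminal nodes.*

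**Definition 3: Structural Capacity**

$$E=\Lambda\log n-\omega\log\omega-\sum_{i=1}^{\omega}l_i\log^+\frac{l_i^2}{\Lambda}.\tag{2}$$

**Lemma 2: The Three Components**

*We have $E=E_{sel}+E_{par}+E_{ord}$, where*

$$E_{sel}=\Lambda\log\frac n\Lambda,\qquad E_{par}=\sum_i l_i\log\frac{\Lambda}{l_i}-\omega\log\omega,\qquad E_{ord}=\sum_i l_i\log\min\Big\{l_i,\frac{\Lambda}{l_i}\Big\}.$$

*All three terms are nonnegative. Moreover, $B=\sum_i(l_i-1)\log(\Lambda/l_i)$ satisfies $B\le E_{par}\le B+\Lambda$.*

The three terms correspond to selecting the features, partitioning them among the trees, and ordering them within each tree.

## 4. The VC Dimension of Multiple Oblivious Decision Trees

### 4.1 Counting Partitions

An ODT partitions a set of instances into nonempty *blocks*, two instances being in the same block if they reach the same terminal node. Since the weights in Lemma 1 are free, only this partition matters. The next lemma shows that there can be far fewer partitions than layer orders.

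**Lemma 3: Partitions Induced by ODTs**

*Let $S$ be a set of $m$ instances and $G$ a set of $l$ features, and let $m,t\ge l$. The ODTs with feature set $G$ and at most $t$ terminal nodes induce at most*

$$4^t\min\Big\{l!,\ \Big(\frac{34\,mt}{l^2}\Big)^{l}\Big\}$$

*different partitions of $S$.*

### 4.2 Constructing a Shattered Set

An assignment of $s$ workers to distinct jobs carries about $s\log s$ bits. Almost all of these bits can be prescribed independently.

**Lemma 4: Assignment Tables**

*For every integer $s\ge1$ there are integers $0\le q<s$ and $b\ge0$, and a table $h:[s]\times[q]\to\{0,1\}^b$, with the following properties:*

1. *For all $y_1,\dots,y_q\in\{0,1\}^b$ there is an injection $\sigma:[q]\to[s]$ with $h(\sigma(j),j)=y_j$ for every $j$.*
2. *For every $g\ge2$, $\;qb\ge(1-3/g)\,s\log s-(2\log g+5)\,s$.*

We apply Lemma 4 twice: to assign features to trees, and to assign positions within the trees. The result is the following.

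**Lemma 5: A Large Shattered Set**

*For every integer $g\ge4$, the class $H(n,\vec L,\vec T)$ shatters a set of at least $(1-6/g)E-(7\log g+18)\Lambda$ instances.*

### 4.3 The Main Theorem

**Theorem 1: Matching bounds for mutually exclusive ODTs combined with naïve Bayes**

*For all $n$, $\vec L$ and $\vec T$ as in Section 3,*

$$d\le E+2F\log\Big(2+\frac EF\Big)+18F\tag{3}$$

*and*

$$d\ge\max\Big\{F-\omega+1,\ \ E-7\Lambda\log\Big(2+\frac E\Lambda\Big)-34\Lambda\Big\}.\tag{4}$$

The first term of the maximum is the lower bound of Ref. [1].

**Corollary 1: Order and Leading Term**

1. *$d=\Theta(F+E)$, with absolute constants.*
2. *Along any sequence of parameters, $d/F\to\infty$ if and only if $E/F\to\infty$. In that case $d=(1+o(1))E$.*

## 5. Comparative Study

### 5.1 Comparing to the Previous Bounds

Since $(n/e)^\Lambda\le n!/(n-\Lambda)!\le n^\Lambda$, we have $\log U=\Lambda\log n-\omega\log\omega+O(F)$. Hence

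$$E=\log U-\sum_i l_i\log^+\frac{l_i^2}{\Lambda}+O(F).$$

Theorem 1 thus changes the main term of the upper bound in (1) in two ways. It removes the factor 2 in front of $\log U$, and it subtracts a further term for each tree with more than $\sqrt\Lambda$ layers. By (4), the remaining main term cannot be reduced.

Table 1 gives examples. In the first four rows the trees have equal depth, $\Lambda=n$ and $F=O(n)$.

Table 1: Previous bounds and the true dimension as $n\to\infty$

| Ensemble | Lower bound in (1) | Upper bound in (1) | Dimension |
|---|---|---|---|
| $\omega=2$ | $\Theta(n)$ | $\sim2n\log n$ | $\Theta(n)$ |
| $\omega\sim\log n$ | $\Theta(n)$ | $\sim2n\log n$ | $\sim2n\log\log n$ |
| $\omega\sim n^\beta$, $0<\beta<1$ | $\Theta(n)$ | $\sim2n\log n$ | $\sim\min\{2\beta,1\}\,n\log n$ |
| $\omega=n/2$ | $\Theta(n)$ | $\sim n\log n$ | $\sim\frac12n\log n$ |
| $\vec L,\vec T$ fixed, $\omega\ge2$ | $\Theta(1)$ | $\sim2\Lambda\log n$ | $\sim\Lambda\log n$ |

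### 5.2 Discussion

The comparison leads to two observations:

1. Neither side of (1) has the correct order in general. In the second row of Table 1, both are off by an unbounded factor.
2. The contribution of the layer order grows with the ensemble. We have $E_{ord}\le\sum_i l_i\log(\Lambda/l_i)\le\Lambda\log\omega$, so it is $O(\Lambda)$ for a bounded number of trees. For $\sqrt n$ trees of depth $\sqrt n$, it is asymptotically half of $E$.

The results also have two limitations:

1. When $E=O(F)$, we determine the order of $d$ but not its leading constant.
2. The constants in the error terms are not optimized. For small parameters, the upper bound in (1) may be numerically smaller than (3).

## 6. Conclusions

We have shown that mutually exclusive ODTs combined by naïve Bayes have VC dimension $\Theta(F+E)$, and that $E$ is the exact leading term whenever the dimension is superlinear in $F$. The quantity $E$ can be computed from the layer counts in $O(\omega)$ arithmetic operations.

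Topics for further study include the leading constant when $E=O(F)$, features with more than two values, and the empirical effect of using $F+E$ in the fitness function of Ref. [1].

## References

1. L. Rokach, Genetic algorithm-based feature set partitioning for classification problems, Pattern Recognition, 41 (2008): 1676-1700.
2. O. Maimon and L. Rokach, Improving supervised learning by feature decomposition, Proc. FoIKS 2002, LNCS 2284, Springer, 2002.
3. L. Rokach and O. Maimon, Feature set decomposition for decision trees, Intelligent Data Analysis, 9 (2005): 131-158.
4. Y. Mansour, Pessimistic decision tree pruning based on tree size, Proc. 14th International Conference on Machine Learning, 1997.
5. O. T. Yıldız, VC-dimension of univariate decision trees, IEEE Transactions on Neural Networks and Learning Systems, 26 (2015): 378-387.
6. J.-S. Leboeuf, F. LeBlanc and M. Marchand, Generalization properties of decision trees on real-valued and categorical features, arXiv:2210.10781, 2022. Extends their NeurIPS 2020 paper, arXiv:2010.07374.
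7. N. Littlestone, Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm, Machine Learning, 2 (1988): 285-318.
8. A. Ehrenfeucht, D. Haussler, M. Kearns and L. Valiant, A general lower bound on the number of examples needed for learning, Information and Computation, 82 (1989): 247-261.
9. C. Benedetti, N. Bergeron and J. Machacek, Hypergraphic polytopes: combinatorial properties and antipode, arXiv:1712.08848.
10. R. L. Rivest, Learning decision lists, Machine Learning, 2 (1987): 229-246.
11. D. Eisenstat and D. Angluin, The VC dimension of k-fold union, Information Processing Letters, 101 (2007): 181-184.
12. P. Hall, On representatives of subsets, Journal of the London Mathematical Society, 10 (1935): 26-30.
13. R. M. Dudley, Central limit theorems for empirical measures, Annals of Probability, 6 (1978): 899-929.
14. N. Sauer, On the density of families of sets, Journal of Combinatorial Theory A, 13 (1972): 145-147.

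## Appendix: Proofs

We repeatedly use the elementary inequality

$$x\log(z/x)\le z\qquad(x,z>0).\tag{5}$$

### A.1. Proof of Lemma 1

The log-odds of the naïve Bayes combination are

$$\sum_i\log\frac{\hat P_i(1\mid v_i(x))}{\hat P_i(0\mid v_i(x))}-(\omega-1)\log\frac{\hat P(1)}{\hat P(0)}.$$

The constant can be absorbed into the weights of the first tree. Conversely, any weights are obtained from $\hat P(1)=1/2$ and $\hat P_i(1\mid v)=1/(1+2^{-w_i(v)})$. The instance space is finite, so in either direction a small shift of the first tree's weights removes all ties without changing the classifier. ∎

### A.2. Proof of Lemma 2

The identity follows from

$$\frac n\Lambda\cdot\frac\Lambda{l_i}\cdot\min\Big\{l_i,\frac\Lambda{l_i}\Big\}=n\min\Big\{1,\frac{\Lambda}{l_i^2}\Big\}.$$

The quantities $E_{sel}$, $E_{ord}$ and $B$ are clearly nonnegative. Finally, $E_{par}-B=\sum_i\log\frac{\Lambda}{\omega l_i}$. This sum is nonnegative by the inequality of arithmetic and geometric means. It is at most $\omega\log(\Lambda/\omega)\le\Lambda$ by (5). ∎

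### A.3. Proof of Lemma 3

Number the features of $G$ once and for all. Let $\Pi$ be a partition of $S$ induced by one of the ODTs in question. We give a procedure that produces $\Pi$, and then a short record from which the procedure can be replayed.

**The procedure.** We maintain a family of disjoint *open* sets, each a union of at least two blocks of $\Pi$. Initially $S$ is the only open set, unless it is a single block, in which case there is none. A feature is *safe* if it is constant on each block that lies in an open set.

While an open set remains, perform the following round:

1. Take the unused safe feature $a$ with the smallest number, and mark it used.
2. Split in two every open set on which $a$ is not constant, according to the value of $a$. Since $a$ is safe, each part is a union of blocks.
3. Close the parts that are single blocks. All other parts, and all open sets that were not split, are open for the next round.

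We must check that step 1 is always possible. Every used feature is constant on every open set. Some feature is therefore unused, since otherwise an open set would lie within one block. Fix an ODT that induces $\Pi$, and let $a$ be the first unused feature in its layer order. The instances of any one open set follow a common path through the layers preceding $a$. This path does not end at a terminal node, because the set contains two blocks. It therefore reaches a node that tests $a$, so $a$ is constant on each block in the set. Thus $a$ is safe.

The procedure ends with the blocks of $\Pi$ as its closed sets, after $|\Pi|-1\le t-1$ splits.

**The record.** For $S$, and then for each part as it is created, write one bit that says whether it is closed. Parts created in the same round are listed by their lexicographically least instance. Pad this string with zeros to length $2t$.

The string and the order in which the features are used determine $\Pi$. This gives the bound $4^t\,l!$.

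For the other bound, let

$$\mu_a(Z)=\min\big\{|\{x\in Z:x_a=0\}|,\ |\{x\in Z:x_a=1\}|\big\}.$$

If $Z_1,\dots,Z_k$ are disjoint subsets of $Z$, then

$$\mu_a(Z)\ge\mu_a(Z_1)+\dots+\mu_a(Z_k).\tag{6}$$

Let $I_a$ denote the sum of $\mu_a$ over the currently open sets. Let $c_a$ be the value of $I_a$ at the start of the round in which $a$ is used, and put $c_a=0$ if $a$ is never used.

We claim that *in every round, the chosen feature is the unused feature with the smallest number for which $I_a\le c_a$.*

The chosen feature satisfies this condition with equality. An unused feature $a$ with a smaller number is not safe, so some block $Z$ inside an open set has $\mu_a(Z)\ge1$. There are two cases.

- If $a$ is never used, then $I_a\ge1>c_a$.
- If $a$ is used later, it is safe at that time, so $Z$ has been closed by then. The sets open at that time are disjoint from $Z$ and lie inside the currently open sets. Hence (6) gives $I_a\ge c_a+\mu_a(Z)>c_a$.

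This proves the claim. The values $I_a$ can be computed from the open sets without knowing $\Pi$. Consequently the vector $(c_a)_{a\in G}$ and the bit string determine the entire run, and hence $\Pi$.

**Counting the vectors.** The splits form a binary tree of subsets of $S$. Let $s_1\ge s_2\ge\cdots$ be the sizes of the smaller parts of the splits. The sets of size at least $s_j$ form a rooted subtree in which at least $j$ nodes have two children. This subtree has more than $j$ leaves, which are disjoint sets, so $s_j\le m/j$.

Each $c_a$ is the sum of the $s_j$ over the splits made by $a$. Therefore

$$\sum_{a\in G}\sqrt{c_a}\le\sum_j\sqrt{s_j}\le\sum_{j=1}^{t-1}\sqrt{m/j}\le2\sqrt{mt}.$$

Since $l\le\sqrt{mt}$, the disjoint unit cubes $c+[0,1)^l$ all lie in the region

$$\Big\{z\in[0,\infty)^l:\ \sum_a\sqrt{z_a}\le\rho\Big\},\qquad\rho=3\sqrt{mt}.$$

The substitution $z_a=u_a^2$ and Dirichlet's integral show that this region has volume $2^l\rho^{2l}/(2l)!$. Using $(2l)!\ge(2l/e)^{2l}$, the number of vectors is at most

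$$\Big(\frac{9e^2}{2}\cdot\frac{mt}{l^2}\Big)^l\le\Big(\frac{34\,mt}{l^2}\Big)^l.$$

Multiplying by the $4^t$ possible strings completes the proof. ∎

### A.4. Proof of Lemma 4

Put $\psi(s)=\log s-2\log(2+\log s)-5$. For $g\ge2$ and $z\ge0$ we have $\log(2+z)\le\log g+1.5z/g$. Property 2 therefore follows from $qb\ge s\psi(s)$.

If $\psi(s)\le0$, take $q=b=0$. Otherwise $s>32(2+\log s)^2$, and we take

$$u=\lceil s/\log s\rceil,\qquad q=s-u,\qquad b=\Big\lfloor\log\frac{u}{4\log s}\Big\rfloor.$$

Then $b\ge\log s-2\log\log s-3>0$, $2^b\le s$ and $ub\le2s$. Hence $qb=sb-ub\ge s\psi(s)$.

For property 1 we use the standard union bound for expansion in random bipartite graphs. Choose the entries of $h$ independently and uniformly. Say that worker $i$ suits job $j$ if $h(i,j)=y_j$. By Hall's theorem [12], the required injection exists if, for every $k$, any $k$ jobs are suited by at least $k$ workers in total.

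Suppose that property 1 fails. Then for some $1\le k\le q$ there are $k$ jobs, targets for these jobs, and a set of $k-1$ workers such that no other worker suits any of these jobs. There are at most $s^k\,2^{bk}\,s^{k}\le s^{3k}$ such choices. For each choice there are $s-k+1\ge u$ other workers, so the event has probability at most

$$(1-2^{-b})^{ku}\le\exp(-ku2^{-b})\le s^{-4k}.$$

The total failure probability is at most $\sum_{k\ge1}s^{-k}<1$, so a suitable table exists. ∎

### A.5. Proof of Lemma 5

Number the trees so that $l_1\ge\dots\ge l_\omega$. For $1\le\alpha\le l_1$, let $\omega_\alpha$ be the number of trees with at least $\alpha$ layers. These are the trees $1,\dots,\omega_\alpha$, and $\sum_\alpha\omega_\alpha=\Lambda$. Define

$$f(\alpha)=\omega_\alpha\log\omega_\alpha+\sum_{i=2}^{\omega_\alpha}\log\min\{l_i,\omega_\alpha\}.$$

This function is nonnegative and nonincreasing in $\alpha$. We first need an inequality that handles trees of unequal depths.

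**Lemma 6:** *For $g\ge4$,*

$$\sum_{\alpha\ge2}f(\alpha)\ge(1-2/g)(E_{par}+E_{ord})-(2\log g+4)\Lambda.$$

**Proof of Lemma 6:**

Call $(i,\alpha)$ a *cell* if $1\le\alpha\le l_i$. There are $\Lambda$ cells. Let $\Delta$ be the sum of $\log^+\frac{\Lambda}{l_i\omega_\alpha}$ over the cells with $\alpha\ge2$.

Put $z_\alpha=(\Lambda/\alpha)^{1-1/g}/\omega_\alpha$. Since $\alpha\le l_i$, every cell satisfies

$$\log^+\frac{\Lambda}{l_i\omega_\alpha}\le\frac1g\log\frac\Lambda{l_i}+\log(1+z_\alpha).$$

The sum of $z_\alpha$ over all cells is at most $\Lambda^{1-1/g}\sum_{\alpha=1}^{\Lambda}\alpha^{-1+1/g}\le g\Lambda$. Concavity of the logarithm now gives

$$\Delta\le B/g+\Lambda\log(1+g).\tag{7}$$

By the definition of $\Delta$ and Lemma 2,

$$\sum_{\alpha\ge2}\omega_\alpha\log\omega_\alpha\ge B-\Delta\ge E_{par}-\Lambda-\Delta.$$

Next, $E_{ord}$ is the sum of $\log\min\{l_i,\Lambda/l_i\}$ over all cells. The cells with $\alpha=1$ contribute at most $\sum_i\log l_i\le\Lambda$. The cells with $i=1$ contribute at most $l_1\log(\Lambda/l_1)\le\Lambda$. In the remaining cells, replacing $\Lambda/l_i$ by $\omega_\alpha$ loses at most $\Delta$ in total. Hence

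$$\sum_{\alpha\ge2}\sum_{i=2}^{\omega_\alpha}\log\min\{l_i,\omega_\alpha\}\ge E_{ord}-2\Lambda-\Delta.$$

Add the last two inequalities, and apply (7) together with $B\le E_{par}$ and $2\log(1+g)\le2\log g+1$. This proves Lemma 6.

We now construct the shattered set.

**The features.** Let $b_0=\lfloor\log(n/\Lambda)\rfloor$. Form $\Lambda$ disjoint *bundles* $V_{\alpha,k}$, for $1\le\alpha\le l_1$ and $k\in[\omega_\alpha]$. Each bundle has $2^{b_0}$ features, indexed by the strings in $\{0,1\}^{b_0}$. The bundles with a given $\alpha$ form *column* $\alpha$. There are three kinds of features:

- The features of column 1 are *switches*.
- The features of columns $g,2g,3g,\dots$ are *markers*.
- The features of all other columns are *carriers*.

In particular, column 2, if it exists, consists of carriers. Put $K_i=\lfloor l_i/g\rfloor$.

**The classifiers.** A classifier is specified by three independent choices.

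A. *Selection.* Select one feature from each bundle.

B. *Partition.* Choose a permutation $\sigma_\alpha$ of $[\omega_\alpha]$ for each carrier column $\alpha$. Tree $i$ receives the selected switch from $V_{1,i}$, and its $j$-th marker from $V_{gj,i}$ for $j\in[K_i]$. For each carrier column $\alpha\le l_i$, it receives the selected carrier from $V_{\alpha,\sigma_\alpha(i)}$. Thus it receives exactly $l_i$ features.

C. *Order.* Each tree tests its switch first and its markers in increasing order. Its carriers may be inserted anywhere after the switch, except that in tree 1 they follow all the markers.

If its switch is 0, a tree stops with weight 0, and we say that it is *off*. Otherwise it is *on*, and it continues until it meets another feature with value 1. There it stops with the following weight:

- weight 1 if that feature is a carrier;
- weight 0 if it is a marker of a tree $i\ge2$;
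- weight $1-j$ if it is the $j$-th marker of tree 1.

If a tree is on and meets no such feature, its weight is 1 when $l_i=1$ and 0 otherwise.

Tree $i$ is then an ODT with $l_i$ layers and $l_i+1$ terminal nodes. To reach $t_i$ terminal nodes, repeatedly split a terminal node of depth less than $l_i$ on the feature of the next layer, and copy its weight to both children. This is possible because $t_i\le2^{l_i}$.

The *score* is the sum of the weights, and we predict 1 when it exceeds $1/2$. By Lemma 1, all these classifiers belong to $H(n,\vec L,\vec T)$.

We define three families of instances. Features that are not mentioned have value 0. Setting a bundle or column to a value means setting all its features to that value.

**Family A.** Take one instance for each switch or carrier bundle $V$ and each $p\in[b_0]$. In this instance, the feature of $V$ indexed by the string $u$ has value $u_p$. In addition:

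- If $V$ is a switch bundle, set column 2 to 1, if that column exists.
- If $V$ is a carrier bundle, set the switch bundles of all trees with $l_i\ge2$ to 1.

In both cases the score is the value of the feature selected from $V$, whatever the choices B and C. Choice A therefore realizes every labeling of this family. At most $\Lambda/g$ bundles consist of markers, so the size of the family is at least

$$(1-1/g)\Lambda b_0\ge(1-1/g)E_{sel}-\Lambda.\tag{8}$$

**Family B.** For each carrier column $\alpha$, take $q$, $b$ and $h$ from Lemma 4 with $s=\omega_\alpha$. Take one instance for each $j\in[q]$ and $p\in[b]$. In this instance, set the switch bundle of tree $j$ to 1, and set each $V_{\alpha,k}$ to the bit $h(k,j)_p$.

Only tree $j$ is on, and the score is $h(\sigma_\alpha(j),j)_p$. It depends on $\sigma_\alpha$ alone. Every injection from $[q]$ to $[s]$ extends to a permutation, so by Lemma 4 the choice of $\sigma_\alpha$ realizes every labeling of these $qb$ instances.

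**Family C.** Fix a carrier column $\alpha$. We first divide the trees $2,\dots,\omega_\alpha$ into *teams*. Let $\kappa_i$ be the largest power of two not exceeding $\max\{1,\min\{l_i,\omega_\alpha\}/g\}$. Divide the trees with a common value $\kappa_i=\kappa$ into teams of size $\kappa$ and at most one smaller team.

By (5), the size $s$ of the smaller team satisfies $s\log s\ge s\log\kappa-\kappa$. The distinct values of $\kappa$ sum to at most $2\omega_\alpha$, and $\kappa_i\ge\min\{l_i,\omega_\alpha\}/(2g)$. Summing over the team sizes $s$, we obtain

$$\sum_{\text{teams}}s\log s\ge\sum_{i=2}^{\omega_\alpha}\log\min\{l_i,\omega_\alpha\}-(\log g+3)\,\omega_\alpha.\tag{9}$$

For a team of size $s$, take $q$, $b$ and $h$ from Lemma 4, with the members of the team as the workers. A team of size 1 has $q=0$ and contributes no instances. For a larger team, every member $i$ satisfies $q+1\le s\le K_i\le K_1$, so the markers used below exist.

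Take one instance for each $j\in[q]$ and $p\in[b]$, in which the following are set to 1:

- the whole of column $\alpha$;
- the switch bundles of tree 1 and of the team members;
- the bundle of marker number $j$ of tree 1;
- for each member $i$, the bundle of its marker number $j+h(i,j)_p$.

Given target strings $y_1,\dots,y_q$, take the injection $\sigma$ from Lemma 4. For $k\in[q]$, place the column-$\alpha$ carrier of tree $\sigma(k)$ between its markers $k$ and $k+1$. In the other members, place that carrier after the last marker.

Now consider the instance $(j,p)$. Tree 1 contributes $1-j$, and the members outside the image of $\sigma$ contribute 0. Tree $\sigma(k)$ contributes 1 if its column-$\alpha$ carrier precedes its only marker of value 1, that is, if

$$k<j+h(\sigma(k),j)_p,$$

and it contributes 0 otherwise. The condition holds for all $k<j$ and fails for all $k>j$. For $k=j$ it holds exactly when $h(\sigma(j),j)_p=1$. The score is therefore

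$$(1-j)+(j-1)+h(\sigma(j),j)_p=(y_j)_p.$$

On these instances every bundle is constant, and so is every carrier column. Choices A and B therefore have no effect. Carriers of other columns are 0, so their positions have no effect either. Each pair consisting of a tree and a carrier column belongs to at most one team. Hence the placements for all teams and all columns can be made simultaneously, with carriers that fall in the same gap ordered arbitrarily.

**The size of the shattered set.** The three families are controlled by independent choices, so every joint labeling is realized. In particular, the listed instances are distinct and their union is shattered.

By Lemma 4 and (9), a carrier column $\alpha$ contributes at least

$$(1-3/g)f(\alpha)-(5\log g+13)\,\omega_\alpha$$

instances to families B and C together.

Since $f$ is nonincreasing, $f(jg)$ is at most the average of the $g-1$ values $f(jg-g+2),\dots,f(jg)$. The marker columns therefore account for at most a fraction $1/(g-1)$ of $\sum_{\alpha\ge2}f(\alpha)$. Also,

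$$\Big(1-\frac3g\Big)\Big(1-\frac1{g-1}\Big)\ge1-\frac4g\ge0.$$

By Lemma 6, the number of instances in families B and C is at least

$$\Big(1-\frac4g\Big)\sum_{\alpha\ge2}f(\alpha)-(5\log g+13)\Lambda\ \ge\ \Big(1-\frac6g\Big)(E_{par}+E_{ord})-(7\log g+17)\Lambda.$$

Adding (8) proves Lemma 5. ∎

### A.6. Proof of Theorem 1

**The upper bound.** Let $S$ be a shattered set of size $m$. We may assume that $m\ge F$. We count the labelings of $S$ in three steps.

*Step 1: the feature sets.* Let $G_i$ be the feature set of tree $i$. The order of the trees is irrelevant, so it suffices to count the sets $\{(G_1,t_1),\dots,(G_\omega,t_\omega)\}$. Their number is

$$\frac{n!}{\omega!\,(n-\Lambda)!\,\prod_i l_i!}\cdot N,$$

where $N$ is the number of distinct rearrangements of the sequence of pairs $(l_i,t_i)$. Writing each pair as $(l_i,t_i-l_i)$ turns distinct rearrangements into distinct compositions of $F$, so $N\le2^F$. Using $k!\ge(k/e)^k$ and $\Lambda+\omega\le F$, the logarithm of the count is at most

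$$E_{sel}+E_{par}+F\log(2e).\tag{10}$$

*Step 2: the partitions.* Fix the feature sets. Since $34mt_i/(\Lambda l_i)\ge1$, Lemma 3 shows that tree $i$ induces at most

$$4^{t_i}\Big(\min\Big\{l_i,\frac\Lambda{l_i}\Big\}\cdot\frac{34\,m\,t_i}{\Lambda\,l_i}\Big)^{l_i}$$

partitions of $S$. By concavity, $\sum_i l_i\log(t_i/l_i)\le\Lambda\log(F/\Lambda)$. The logarithm of the number of $\omega$-tuples of partitions is therefore at most

$$2F+E_{ord}+\Lambda\log\frac{34mF}{\Lambda^2}\le2F+E_{ord}+F\log\frac{34m}{F}.\tag{11}$$

The last inequality holds because $z\log(34mF/z^2)$ is increasing on $0<z\le F$. Indeed, its derivative is $\log\frac{34mF}{e^2z^2}>0$.

*Step 3: the weights.* Once the partitions are fixed, the functions $\sum_iw_i(v_i(x))$ on $S$ lie in a vector space of dimension at most $F$. The positivity sets of such a space have VC dimension at most $F$ [13]. By Sauer's lemma [14], they give at most

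$$\sum_{j=0}^{F}\binom mj\le\Big(\frac{em}{F}\Big)^F\tag{12}$$

labelings of $S$.

Since $\log(2e)+2+\log34+\log e<11$, the estimates (10), (11) and (12) yield

$$m\le E+11F+2F\log(m/F).$$

Put $r=m/F$ and $\eta=E/F$, so that $r\le\eta+11+2\log r$. The inequality $2\log r\le r/4+5$ gives $r\le\frac43(\eta+16)\le11(2+\eta)$. Substituting this into the logarithm,

$$r\le\eta+11+2\log11+2\log(2+\eta)\le\eta+18+2\log(2+\eta).$$

This is (3).

**The lower bound.** Apply Lemma 5 with $g=\lceil E/\Lambda\rceil+4$. Then $6E/g\le6\Lambda$ and $g\le2.5\,(2+E/\Lambda)$. Since $6+18+7\log2.5<34$, we obtain the second term in (4).

For completeness we also verify the first term. Fix the trees, and choose a base terminal node in each. Take one instance that reaches all the base nodes. For each of the other $F-\omega$ terminal nodes, take an instance that reaches this node and the base nodes of all other trees. These instances exist because the feature sets are disjoint. The base weights give the first instance any desired score, and each remaining instance involves a weight that no other instance uses. These $F-\omega+1$ instances are therefore shattered. ∎

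### A.7. Proof of Corollary 1

Since $\log(2+\eta)\le1+\eta$ for $\eta\ge0$, inequality (3) gives $d\le3E+20F$.

In the other direction, $t_i\ge l_i+1\ge2$ gives $d\ge F-\omega+1>\max\{F/2,\Lambda\}$. If $E\le200\Lambda$, it follows that $d\ge E/200$. If $E>200\Lambda$, then (4) gives $d\ge E/2$, because $7\log(2+z)+34\le z/2$ for $z\ge200$. Thus

$$\max\{F/2,\ E/200\}\le d\le3E+20F.$$

This proves part 1 and the equivalence in part 2.

Finally, if $E/F\to\infty$, then also $E/\Lambda\to\infty$. The error terms in (3) and (4) are then both $o(E)$, so $d=(1+o(1))E$. ∎
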